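# Second order converse duality for multiobjective programming with cone constraints: a sharp generic threshold for the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study converse duality for the four second order duals which Tang, Yan and Yang (2016) attached to a cone constrained problem with $k$ objectives and $n$ variables. The usual assumptions on the Hessian of the Lagrangian and on the auxiliary dual vector are replaced by one nondegeneracy condition on the objective map alone. Under it, every locally weakly efficient solution of the Wolfe type dual yields a locally efficient primal solution with the same value. The same holds for the other three duals under an additional first order condition, which cannot be omitted. If $k\ge 2n+2$ and the objectives have locally Lipschitz Hessians, then nondegeneracy holds at all points after almost every quadratic perturbation. For each $k\le 2n+1$, this generic theorem on local solutions fails for all four duals. For arbitrary $k$, we also weaken the hypotheses of the four converse duality theorems of Tang, Yan and Yang.

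**Keywords** multiobjective programming, cone constraints, second order duality, converse duality, genericity

**MSC(2020)** 90C26, 90C29, 90C30, 90C46

## 1 Introduction

A converse duality theorem recovers a solution of the primal problem from a solution of the dual. The classical theorems of Hanson [4] and Huard [5] do this when the Hessian of the Lagrangian is nonsingular at the dual solution. For problems with cone constraints, Chandra and Abha [2] gave four first order dual models, and Yang et al. [15] proved converse duality for them.

The second order duals introduced by Mangasarian [8] contain an additional vector $p$, and converse theorems usually make a further assumption to force $p=0$. For scalar problems, such theorems were obtained by Yang et al. [14], by Yang and Zhang [17], and, for the four models of [16], by Ahmad and Agarwal [1]. Kim et al. [7] studied higher order duals of multiobjective problems with cone constraints. Gaps in their converse theorems were filled by Yang et al. [13] and Sethi et al. [9].

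The work closest to ours is that of Tang, Yan and Yang [11], who extended the four second order models to multiobjective problems. All four of their converse theorems require a nonsingular Hessian. Three also require linearly independent objective gradients, so the number $k$ of objectives cannot exceed the number $n$ of variables. They asked whether the hypotheses of their Theorems 3.13 and 3.15 can be relaxed.

As far as we know, the converse theorems in this line of work all make second order assumptions which involve the unknown dual solution. We show that, with enough objectives, such assumptions are generically unnecessary.

- Theorem 3.6 proves converse duality under a condition on the objective map alone. The first model needs nothing else. Each of the other three needs one vector to lie outside the convex hull of the objective gradients.
- Theorem 3.8 shows that, for $k\ge 2n+2$ and objectives with locally Lipschitz Hessians, our condition holds everywhere after almost every quadratic perturbation. The exceptional perturbations do not depend on the constraints.
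- Theorem 3.10 shows that $2n+2$ is best possible. For $k\le 2n+1$, converse duality can fail at a locally efficient dual solution under all small quadratic perturbations. For $k\le 2n$, that solution can be taken to be efficient.

For arbitrary $k$, Corollary 3.3 contains the four converse theorems of [11] and relaxes the two singled out there. The proofs in [11] differentiate the Hessians, whereas our converse theorems use only $C^2$ data.

## 2 Preliminaries

For vectors, $x<y$ and $x\leqq y$ are understood componentwise, and $x\le y$ means $x\leqq y$ and $x\ne y$. We put $e=(1,\dots,1)^T\in\mathbb R^k$. The polar of a cone $C$ is $C^*=\{z: z^Tx\le 0\text{ for all }x\in C\}$.

Let $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be closed convex cones, possibly with empty interior. The primal problem is

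$$
\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in S=\{x\in C_1: g(x)\in C_2^*\}.
$$

We write $\nabla f(u)$ for the $k\times n$ Jacobian and $\nabla^2f(u)[x,x']$ for the vector with components $x^T\nabla^2f_j(u)x'$. The second order Taylor polynomial of $f$ at $u$ is denoted by $T_uf$.

For $z=(u,y,\lambda,p)$, put

$$
a=\nabla(\lambda^Tf)(u),\quad b=\nabla(y^Tg)(u),\quad A=\nabla^2(\lambda^Tf)(u),\quad B=\nabla^2(y^Tg)(u),
$$

$$
H=A+B,\qquad w=a+b+Hp,
$$

$$
s_0=-\tfrac12p^TAp,\qquad s_1=y^Tg(u)-\tfrac12p^TBp,\qquad s_2=-u^Tw.
$$

A bar indicates evaluation at $\bar z=(\bar u,\bar y,\bar\lambda,\bar p)$. The models $(\mathrm{ND}')_1$–$(\mathrm{ND}')_4$ of [11] share the constraints

$$
-w\in C_1^*,\qquad y\in C_2,\qquad \lambda>0,\qquad \lambda^Te=1,
$$

and are as follows:

$$
\begin{aligned}
(\mathrm D_1)\quad&\max\ \Phi_1(z)=f(u)+(s_0+s_1+s_2)e,\\
(\mathrm D_2)\quad&\max\ \Phi_2(z)=f(u)+s_0e&&\text{s.t. } s_1+s_2\ge0,\\
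(\mathrm D_3)\quad&\max\ \Phi_3(z)=f(u)+(s_0+s_2)e&&\text{s.t. } s_1\ge0,\\
(\mathrm D_4)\quad&\max\ \Phi_4(z)=f(u)+(s_0+s_1)e&&\text{s.t. } s_2\ge0.
\end{aligned}
$$

**Definition 2.1.** A feasible point $\bar z$ of $(\mathrm D_i)$ is *efficient* if no feasible $z$ satisfies $\Phi_i(\bar z)\le\Phi_i(z)$. It is *weakly efficient* if no feasible $z$ satisfies $\Phi_i(\bar z)<\Phi_i(z)$. The local notions restrict $z$ to a neighborhood of $\bar z$, and the notions for (MOP) are analogous. A locally weakly efficient point of $(\mathrm D_i)$ is called a *local solution*.

**Definition 2.2.** We say that *converse duality holds* at a feasible point $\bar z$ if

$$
\bar p=0,\qquad \bar u\in S,\qquad \bar y^Tg(\bar u)=\bar u^T\bar w=0. \tag{2.1}
$$

In this case $\bar u$ is a Kuhn–Tucker point of (MOP) and $f(\bar u)=\Phi_i(\bar z)$. Suppose also that weak duality holds, that is, $f(x)\le\Phi_i(z)$ never occurs for feasible $x$ and $z$. Then $\bar u$ is efficient for (MOP). Thus (2.1) implies all the conclusions of the converse theorems in [11].

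**Remark 2.3.** The converse theorems of [11] omit the constraint $\lambda^Te=1$. We call the resulting models *free*. In a free model, multiplying $(y,\lambda)$ by $t>0$ preserves feasibility and multiplies $s_0,s_1,s_2$ by $t$. Hence $\Phi_i(\bar z)=f(\bar u)$ at every local solution.

The omission matters. Under the hypotheses of Theorem 3.13, 3.15 or 3.17 of [11], the objective gradients are independent, so some $u$ near $\bar u$ has $f(u)>f(\bar u)$. Take $\lambda=\bar\lambda$. Take $y=0$ for $i=2,3$, where $\bar A$ is nonsingular, and $y=\bar y$ for $i=4$, where $\bar H$ is nonsingular. Choosing $p$ with $w=0$ gives a feasible point, whose value tends to $f(u)$ when $(y,\lambda)$ is scaled down to zero. So no efficient solution of a free model satisfies those hypotheses. We therefore keep the normalization, except where free models are mentioned, and we work with local solutions.

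We need a multiplier rule of Halkin's type [3], and include its short proof.

**Lemma 2.4.** *Let $\Omega$ be a convex subset of a Euclidean space. Let $\varphi$ and $G$ be continuous maps from that space into $\mathbb R^l$ and $\mathbb R^n$, differentiable at $\bar z\in\Omega$, with $G(\bar z)=0$. Suppose that no $z\in\Omega$ near $\bar z$ satisfies $G(z)=0$ and $\varphi(z)>\varphi(\bar z)$. Then there is $(\alpha,\xi)\ne0$ with $\alpha\geqq0$ such that*

$$
\big(\alpha^T\nabla\varphi(\bar z)+\xi^T\nabla G(\bar z)\big)(z-\bar z)\le0\quad\text{for all }z\in\Omega.
$$

*Proof.* The conclusion follows by separation unless $0$ is interior to $\nabla G(\bar z)(\Omega-\bar z)$ and some $d_0\in\Omega-\bar z$ satisfies $\nabla G(\bar z)d_0=0$ and $\nabla\varphi(\bar z)d_0>0$. Assume both.

Lifting the vertices of a simplex around $0$ gives an affine right inverse $\theta_0$ of $\nabla G(\bar z)$ which maps a closed ball $U$ centered at $0$ into $\Omega-\bar z$. For small $\varepsilon>0$, define $\theta(v)=(1-\varepsilon)d_0+\varepsilon\theta_0(v/\varepsilon)$ on $\varepsilon U$. Then $\theta(v)\in\Omega-\bar z$, $\nabla G(\bar z)\theta(v)=v$ and $\nabla\varphi(\bar z)\theta(v)>0$.

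As $t\downarrow0$, the maps $v\mapsto v-G(\bar z+t\theta(v))/t$ tend to zero uniformly on $\varepsilon U$. By Brouwer's theorem they have fixed points $v_t$. The points $\bar z+t\theta(v_t)$ contradict the hypothesis. $\square$

**Lemma 2.5.** *If $z$ is feasible for $(\mathrm D_i)$ and $H\succeq0$, then*

$$
\lambda^T\Phi_i(z)\le\lambda^TT_uf(x)+y^TT_ug(x)\quad\text{for all }x\in C_1.
$$

*Proof.* The quadratic function $\lambda^TT_uf(x)+y^TT_ug(x)-w^Tx$ is stationary at $x=u+p$, where its value is $\lambda^T\Phi_1(z)$. As $H\succeq0$, this is its minimum. It remains to note that $\Phi_i(z)\leqq\Phi_1(z)$ and $w^Tx\ge0$. $\square$

## 3 Main results

### 3.1 Converse duality for any number of objectives

This subsection covers both the normalized and the free models. Put $E=\mathbb Re$ for the former and $E=\{0\}$ for the latter. Let

$$
\Gamma=\operatorname{conv}\{\nabla f_1(\bar u),\dots,\nabla f_k(\bar u)\}\cup\{\bar a\}.
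$$

In a normalized model, $\Gamma$ is just the convex hull. We use the conditions

$$
(\mathrm N_2)\ \ 0\notin\Gamma,\qquad(\mathrm N_3)\ \ \bar w\notin\Gamma,\qquad(\mathrm N_4)\ \ -\bar b\notin\Gamma,
$$

and let $(\mathrm N_1)$ be the empty condition. Nonsingularity of $\bar H$ is weakened to

$$
(\mathrm R)\qquad \bar H\xi=0,\quad \nabla f(\bar u)\xi\in E\quad\Longrightarrow\quad\xi=0.
$$

**Lemma 3.1.** *Let $\bar z$ be a local solution of $(\mathrm D_i)$. Assume that $\bar p=0$, or that $f$ and $g$ are polynomial maps of degree at most two. Then there are $\alpha\in\mathbb R^k_+$, $\gamma\ge0$ and $\xi\in\mathbb R^n$, not all zero, such that*

$$
\nabla f(\bar u)^T\alpha+\tau_1\bar b-\tau_2\bar w+\bar H\xi=0, \tag{3.1}
$$

$$
\bar H\xi=\sigma\bar A\bar p+\tau_1\bar B\bar p, \tag{3.2}
$$

$$
\nabla f(\bar u)\xi+\nabla^2f(\bar u)[\bar p,\xi-\tfrac{\sigma}{2}\bar p]\in E, \tag{3.3}
$$

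$$
\tau_1g(\bar u)+\nabla g(\bar u)\xi+\nabla^2g(\bar u)[\bar p,\xi-\tfrac{\tau_1}{2}\bar p]\in C_2^*\cap\bar y^\perp, \tag{3.4}
$$

$$
\tau_2\bar u+\xi\in C_1\cap\bar w^\perp. \tag{3.5}
$$

*Here $\sigma=\alpha^Te$, and $(\tau_1,\tau_2)$ equals $(\sigma,\sigma)$, $(\gamma,\gamma)$, $(\gamma,\sigma)$, $(\sigma,\gamma)$ for $i=1,2,3,4$, respectively. Moreover, $\gamma=0$ unless $i\ge2$ and the scalar constraint of $(\mathrm D_i)$ is active.*

*Proof.* Regard $w\in-C_1^*$ as an independent variable, subject to $G:=a+b+Hp-w=0$. Let $\varphi$ consist of $\Phi_i$ and, if it is active, the scalar constraint. These maps are differentiable at $(\bar z,\bar w)$. For $\bar p=0$, this follows from $Hp=\bar Hp+o(|p|)$ and $p^TAp,\ p^TBp=O(|p|^2)$ as $z\to\bar z$.

Apply Lemma 2.4. The resulting Lagrangian is $\alpha^Tf(u)+\sigma s_0+\tau_1s_1+\tau_2s_2+\xi^TG$. Its derivatives in $u,p,\lambda,y,w$ give (3.1)–(3.5), where (3.5) uses $C_1^{**}=C_1$. $\square$

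**Theorem 3.2** (Converse duality with a possibly singular Hessian). *Let $\bar z$ be a local solution of $(\mathrm D_i)$ with $\bar p=0$. If $(\mathrm R)$ and $(\mathrm N_i)$ hold, then converse duality holds at $\bar z$.*

*Proof.* By (3.2), (3.3) and (R), we have $\xi=0$. Hence $(\sigma,\gamma)\ne0$, and (3.1) reads

$$
\nabla f(\bar u)^T\alpha+\tau_1\bar b=\tau_2\bar w,\qquad\text{where }\bar w=\bar a+\bar b.
$$

We claim that $\tau_1,\tau_2>0$. This is clear for $i=1$. If $i\ge2$ and $\gamma=0$, then $\nabla f(\bar u)^T\alpha/\sigma$ equals $0$, $\bar w$ or $-\bar b$ for $i=2,3,4$, contrary to $(\mathrm N_i)$. If $i=3$ and $\sigma=0$, then $\bar b=0$, so $\bar w=\bar a\in\Gamma$. If $i=4$ and $\sigma=0$, then $\bar w=0$, so $-\bar b=\bar a\in\Gamma$. Both are excluded, and the claim follows. Now (3.4) and (3.5) give (2.1). $\square$

**Corollary 3.3.** *Let $\bar z$ be a local solution of $(\mathrm D_i)$ satisfying $(\mathrm R)$ and $(\mathrm N_i)$. Converse duality holds at $\bar z$ in each of the following cases, where $\epsilon\in\{1,-1\}$:*

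(a) *$i=1$, $\bar H$ is nonsingular, and $\nabla f(\bar u)\bar p+\frac12\nabla^2f(\bar u)[\bar p,\bar p]\in E$ only if $\bar p=0$;*

(b) *$i=2$, the model is free, and $\bar A$ is definite;*

(c) *$i=2$, $\bar a+\bar b=0$, $\epsilon\bar A\succ0$, $\epsilon\bar B\succeq0$ and $\epsilon\bar y^Tg(\bar u)\ge0$;*

(d) *$i=3$, $\bar B\succ0$ and $\bar y^Tg(\bar u)\le0$;*

(e) *$i=3$, the model is free, $\bar a+\bar b=0$, $\bar A$ is definite, $\bar B\prec0$ and $\bar y^Tg(\bar u)\ge0$;*

(f) *$i=4$, $\epsilon\bar H\succ0$ and $\epsilon\bar p^T(\bar a+\bar b)\ge0$.*

*Proof.* It suffices to show that $\bar p=0$. We keep $u=\bar u$ throughout.

(a) Vary $\lambda$, and put $p=H^{-1}(\bar w-a-\bar b)$, so that $w=\bar w$. The gradient of $-\frac12p^THp$ with respect to $\lambda$ at $\bar\lambda$ is the vector appearing in (a). By local optimality it belongs to $E$.

(b) By Remark 2.3, $\bar s_0=0$.

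(c) Replace $\bar p$ by $t\bar p$, so that $w=t\bar w$ and $s_0=t^2\bar s_0$. Put $\phi(t)=s_1+s_2$. If $\epsilon=1$, then $\phi$ is concave and $\phi(0),\phi(1)\ge0$, so every $t\in[0,1]$ is feasible. If $\epsilon=-1$, then $\phi$ is convex and $\phi(0)\le0\le\phi(1)$, so every $t\ge1$ is feasible. In either case $s_0$ can be increased unless $\bar p=0$.

(d) This follows from $\bar s_1\ge0$.

(e) If $\bar p\ne0$, then $\bar s_1>0$ and $\bar s_0\ne0$. For $t$ near $1$, the point $(\bar u,t\bar y,t\bar\lambda,\bar p/t)$ is feasible and has $w=\bar w$ and $s_0=\bar s_0/t$. This contradicts local optimality.

(f) The choice $p=\bar H^{-1}(t\bar w-\bar a-\bar b)$ is feasible for $t>0$. Differentiating the objective at $t=1$ gives $0=\bar p^T\bar w=\bar p^T(\bar a+\bar b)+\bar p^T\bar H\bar p$. $\square$

**Remark 3.4.** Cases (a), (b), (d)–(e) and (f) contain Theorems 3.11, 3.13, 3.15 and 3.17 of [11], respectively. Indeed, the hypotheses there give (R) and, once $\bar p=0$ is known, also $(\mathrm N_i)$. In Theorem 3.13 of [11], assumptions (i) and (iii) are deleted, while (iv) and (v) are weakened. In the first alternative of Theorem 3.15(iii) of [11], the other five assumptions are replaced by (R) and $(\mathrm N_3)$.

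For an example with $\bar H=0$, take $f(x)=(x,2x)$, $g(x)=1-x$, $C_1=\mathbb R$ and $C_2=\mathbb R_+$. By Lemma 2.5, the point $(1,\frac32,\frac12e,0)$ is efficient for the normalized duals. Theorem 3.2 applies to it for $i=1,2,3$.

### 3.2 Converse duality under a condition on the objective map

From now on the models are normalized. Let $\pi$ be the orthogonal projection of $\mathbb R^k$ onto $e^\perp$. At a given point $u$, put

$$
J=\pi\nabla f(u),\qquad Q=\pi\nabla^2f(u),\qquad q(p)=Jp+\tfrac12Q[p,p].
$$

The Jacobian of $q$ is $q'(p)=J+Q[p,\cdot]$.

**Definition 3.5.** The map $f$ is *nondegenerate at $u$* if, for all $p,d\in\mathbb R^n$ with $p\ne0$,

$$
q(p)+q'(p)d=0\quad\Longrightarrow\quad\operatorname{rank}\big(q'(p),\,Q[d,p],\,Q[d,d]\big)=n+2. \tag{3.6}
$$

The rank condition forces $p$ and $d$ to be linearly independent. Since $q(p)-\frac12q'(p)p=\frac12Jp$, nondegeneracy implies that $J$ is injective, and in particular that $k>n$. The definition involves neither the constraints nor the multipliers.

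**Theorem 3.6** (Converse duality for (MOP) and $(\mathrm D_1)$–$(\mathrm D_4)$). *Let $\bar z$ be a local solution of $(\mathrm D_i)$, and let $f$ be nondegenerate at $\bar u$. Then $\bar p=0$. If $(\mathrm N_i)$ holds, then converse duality holds at $\bar z$ and $\bar u$ is locally efficient for (MOP). If weak duality holds as well, then $\bar u$ is efficient for (MOP).*

*Proof.* We first reduce the four models to one scalar problem. Fix $u=\bar u$ and $y=\bar y$, and write $\lambda=\bar\lambda+\mu$ with $\mu\in e^\perp$ small. Let $\mathcal F$ be the set of pairs $(\mu,p)$ satisfying

$$
\bar H(p-\bar p)+q'(p)^T\mu=0, \tag{3.7}
$$

$$
p^T\bar Bp=\bar p^T\bar B\bar p. \tag{3.8}
$$

Equation (3.7) says that $w=\bar w$. Thus $s_1$ and $s_2$ are constant on $\mathcal F$, and the corresponding points are feasible for $(\mathrm D_i)$. Define

$$
W(\mu,p)=\tfrac12(p-\bar p)^T\bar H(p-\bar p)+\mu^Tq(p).
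$$

Since $q(p)=q'(p)p-\frac12Q[p,p]$, equation (3.7) gives

$$
W(\mu,p)=\tfrac12\bar p^T\bar H\bar p-\tfrac12p^T\bar Hp-\tfrac12\mu^TQ[p,p]=s_0+s_1-\bar s_0-\bar s_1. \tag{3.9}
$$

Hence $\Phi_i=\Phi_i(\bar z)+We$ on $\mathcal F$, and $(0,\bar p)$ is a local maximizer of $W$ on $\mathcal F$.

Let $Z=\{\nu\in e^\perp:q'(\bar p)^T\nu=0\}$. Its orthogonal complement in $e^\perp$ is the range of $q'(\bar p)$. For small $\nu\in Z$, we have $(\nu,\bar p)\in\mathcal F$ and $W(\nu,\bar p)=\nu^Tq(\bar p)$. This linear function of $\nu$ must vanish. Therefore

$$
q(\bar p)+q'(\bar p)d=0 \tag{3.10}
$$

for some $d$. Moreover, $(\nu,\bar p)$ is itself a local maximizer of $W$ on $\mathcal F$ for every sufficiently small $\nu\in Z$.

Suppose that $\bar p\ne0$. By (3.6), the matrix $q'(\bar p)$ is injective, the space $V=\operatorname{span}\{\bar p,d\}$ has dimension two, and

$$
Q[d,\eta]\notin\operatorname{range}q'(\bar p)\quad\text{for all }\eta\in V\setminus\{0\}. \tag{3.11}
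$$

There is a smooth curve $p(t)$, defined for $t$ near $0$, which satisfies (3.8), $p(0)=\bar p$ and $\dot p(0)=\eta\in V\setminus\{0\}$. If $\bar B\bar p=0$, take $p(t)=(1+t)\bar p$. Otherwise (3.8) defines a smooth hypersurface near $\bar p$, whose tangent hyperplane meets $V$ nontrivially.

For small $\nu\in Z$, put $P=q'(p(t))$ and

$$
\mu(t)=\nu-P(P^TP)^{-1}\big(\bar H(p(t)-\bar p)+P^T\nu\big).
$$

Then $(\mu(t),p(t))$ is a smooth curve in $\mathcal F$ through $(\nu,\bar p)$. Differentiate (3.7) at $t=0$ and multiply by $d^T$ to get

$$
d^T\bar H\eta+\nu^TQ[d,\eta]+\dot\mu(0)^Tq'(\bar p)d=0.
$$

Local maximality, $\nu\in Z$ and (3.10) now give

$$
0=\frac{\mathrm d}{\mathrm dt}W(\mu(t),p(t))\Big|_{t=0}=\dot\mu(0)^Tq(\bar p)=d^T\bar H\eta+\nu^TQ[d,\eta].
$$

This holds for all small $\nu\in Z$, and neither $d$ nor $\eta$ depends on $\nu$. So $Q[d,\eta]$ is orthogonal to $Z$, contrary to (3.11). Thus $\bar p=0$.

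Assume $(\mathrm N_i)$. Injectivity of $J$ implies (R), so Theorem 3.2 gives (2.1). It also gives $c>0$ with

$$
|\pi(f(x)-f(\bar u))|\ge c|x-\bar u|\quad\text{for }x\text{ near }\bar u. \tag{3.12}
$$

The function $\ell(x)=\bar\lambda^Tf(x)+\bar y^Tg(x)-\bar w^Tx$ is stationary at $\bar u$. If $x\in S$ is near $\bar u$ and $f(x)\leqq f(\bar u)$, then

$$
0\le\bar\lambda^T(f(\bar u)-f(x))\le\ell(\bar u)-\ell(x)=O(|x-\bar u|^2).
$$

As $\bar\lambda>0$, we get $f(x)-f(\bar u)=O(|x-\bar u|^2)$, and (3.12) forces $x=\bar u$. So $\bar u$ is locally efficient. The last assertion was noted after Definition 2.2. $\square$

For the Wolfe type model we can describe all local solutions. In particular, nonsingularity of the Hessian becomes a conclusion.

**Theorem 3.7** (Local solutions of $(\mathrm D_1)$). *Let $\bar z$ be feasible for $(\mathrm D_1)$, and let $f$ be nondegenerate at $\bar u$. Then $\bar z$ is a local solution of $(\mathrm D_1)$ if and only if (2.1) holds and $\bar H\succ0$. In that case $\bar z$ is locally efficient for all four duals.*

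*Proof.* Let $\bar z$ be a local solution. Theorem 3.6 gives (2.1). For small $p$, put $P=q'(p)$ and $\mu=-P(P^TP)^{-1}\bar Hp=O(|p|)$. This pair satisfies (3.7), which suffices for feasibility in $(\mathrm D_1)$. By (3.9), $-\frac12p^T\bar Hp+O(|p|^3)\le0$, so $\bar H\succeq0$.

If $\bar H\kappa=0$ for a small $\kappa\ne0$, then $(\bar u,\bar y,\bar\lambda,\kappa)$ is feasible and has the same value as $\bar z$. It is therefore a local solution, contrary to Theorem 3.6. Hence $\bar H\succ0$.

Conversely, assume (2.1) and $\bar H\succ0$. Then $\bar z$ is feasible for every $(\mathrm D_i)$. Let $z$ be a nearby feasible point with $\Phi_i(z)\geqq f(\bar u)$. Lemma 2.5 with $x=\bar u$, together with $y^Tg(\bar u)\le0$, gives

$$
\lambda^T(\Phi_i(z)-f(\bar u))\le O(|u-\bar u|^2).
$$

Hence $\Phi_i(z)-f(\bar u)=O(|u-\bar u|^2)$. Since $\pi\Phi_i(z)=\pi f(u)$, inequality (3.12) yields $u=\bar u$, and then $\Phi_i(z)=f(\bar u)$. $\square$

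### 3.3 The number of objectives

Let $\mathcal P$ be the space of polynomial maps $h:\mathbb R^n\to\mathbb R^k$ of degree at most two with $h(0)=0$, equipped with Lebesgue measure. The next proof is a dimension count in the manner of Whitney [12]. For the use of generic perturbations in optimization, see Spingarn and Rockafellar [10] and Ichiki [6].

**Theorem 3.8** (Generic converse duality). *Let $k\ge2n+2$, and let $\nabla^2f$ be locally Lipschitz. For almost every $h\in\mathcal P$, the map $f+h$ is nondegenerate at every point of $\mathbb R^n$. For such an objective, and for all $g$, $C_1$, $C_2$ and $i$, converse duality holds at every local solution of $(\mathrm D_i)$ which satisfies $(\mathrm N_i)$.*

*Proof.* Write $x\circ x'=\frac12(xx'^T+x'x^T)$. Identify a pair $(J,Q)$ with the linear map

$$
\Psi:\mathbb R^n\times\mathrm{Sym}_n\to e^\perp,\qquad\Psi(v,x\circ x')=Jv+Q[x,x'],
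$$

where $\mathrm{Sym}_n$ is the space of symmetric matrices. Let $M$ be the dimension of the space of these maps. Suppose that (3.6) fails for $(p,d)$.

*Case 1: $d=tp$.* Then $(1+t)Jp+(\frac12+t)Q[p,p]=0$. Hence $\Psi(c_1v,c_2v\circ v)=0$ for some unit vectors $v\in\mathbb R^n$ and $c\in\mathbb R^2$. For fixed $(v,c)$, this imposes $k-1$ independent linear conditions on $\Psi$. The triples $(v,c,\Psi)$ therefore form a smooth vector bundle $\mathcal M_1$ of total dimension

$$
n+M-(k-1)\le M-n-1.
$$

*Case 2: $p$ and $d$ are independent.* The rank condition fails, so there is a unit vector $(\omega,c_1,c_2)\in\mathbb R^{n+2}$ such that $\Psi$ annihilates both

$$
v_1=\big(p+d,\ \tfrac12p\circ p+p\circ d\big)\quad\text{and}\quad v_2=\big(\omega,\ p\circ\omega+c_1p\circ d+c_2d\circ d\big).
$$

These vectors are independent. Indeed, $v_1\ne0$, and $v_2=tv_1$ would give $\omega=t(p+d)$ and

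$$
\tfrac t2p\circ p+c_1p\circ d+c_2d\circ d=0.
$$

Then $t=c_1=c_2=0$ and $\omega=0$, which is impossible. So the tuples $(p,d,\omega,c_1,c_2,\Psi)$ form a smooth vector bundle $\mathcal M_2$, empty if $n=1$, of total dimension

$$
2n+(n+1)+M-2(k-1)\le M-n-1.
$$

Now write $\pi h(x)=Lx+\frac12R[x,x]$. If $(J,Q)$ is the pair associated with $f+h$ at $u$, then

$$
R=Q-\pi\nabla^2f(u),\qquad L=J-\pi\nabla f(u)-R[u,\cdot].
$$

Thus, if $f+h$ is degenerate somewhere, $(L,R)$ belongs to the image of $\mathbb R^n\times\mathcal M_1$ or $\mathbb R^n\times\mathcal M_2$ under a locally Lipschitz map. These manifolds have dimension at most $M-1$, so their images are null in the $M$-dimensional space of pairs $(L,R)$. The map $h\mapsto(L,R)$ is linear and onto, which proves the first assertion. The second follows from Theorem 3.6. $\square$

**Remark 3.9.** Conditions $(\mathrm N_2)$–$(\mathrm N_4)$ cannot be omitted. Take $k\ge2n+2$ strictly convex quadratic objectives such that $0$ is interior to the convex hull of their gradients at some $\bar u\ne0$. These properties survive small perturbations, so $f$ may be taken nondegenerate everywhere. Choose $\bar\lambda>0$ with $\bar a=0$, and put $\bar z=(\bar u,0,\bar\lambda,0)$.

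We have $\Phi_i(z)\leqq f(u)$ in $(\mathrm D_2)$, in $(\mathrm D_3)$ when $C_1=\mathbb R^n$, and in $(\mathrm D_4)$ when $g=0$. Also, no $u\ne\bar u$ near $\bar u$ satisfies $f(u)\geqq f(\bar u)$. So $\bar z$ is locally efficient in each case, although the remaining constraint data can be chosen so that $\bar u\notin S$.

**Theorem 3.10** (Sharpness). *Let $1\le k\le2n+1$, $C_1=\mathbb R^n$, $C_2=\mathbb R_+$ and $g(x)=x_1-\frac12$. There is a polynomial map $f$ with the following property. For every sufficiently small $h\in\mathcal P$, the four duals with objective $f+h$ have a common locally efficient solution $\bar z$ which satisfies $(\mathrm N_2)$–$(\mathrm N_4)$ and $\bar H\succ0$, but has $\bar u\notin S$. If $k\le2n$, the objectives are strictly convex quadratics and $\bar z$ is efficient.*

*Proof.* Let $\psi_1,\dots,\psi_{k-1}$ be the first $k-1$ of the $2n$ polynomials

$$
x_1(x_1-1);\qquad x_2,\dots,x_n;\qquad x_1x_2,\dots,x_1x_n;\qquad(x_1-1)^3. \tag{3.13}
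$$

Put $\psi_k=-\sum_{j<k}\psi_j$ and $f_j(x)=\frac12|x|^2+\varepsilon\psi_j(x)$. Let $u^0=(1,0,\dots,0)^T$ and $\lambda^0=e/k$. Fix $\varepsilon>0$ so small that $\nabla^2f_j(u^0)\succ0$ and $\partial_1f_j(u^0)>0$ for all $j$.

Write $F=f+h$. For $(u,\lambda,h)$ near $(u^0,\lambda^0,0)$ with $\lambda^Te=1$, the function $\lambda^TT_uF$ has a unique minimizer $x=x(u,\lambda,h)$. It depends smoothly on its arguments, and $x(u,\lambda^0,0)=0$. We shall solve

$$
\pi\big(F(u)-T_uF(x)\big)=0. \tag{3.14}
$$

For $h=0$, the left side is $\varepsilon(\psi(u)-T_u\psi(x))$, which vanishes at $(u,x)=(u^0,0)$. For the four groups in (3.13), the differentials of $\psi_j(u)-T_u\psi_j(x)$ at this point are

$$
\delta u_1+\delta x_1;\qquad\delta u_l-\delta x_l;\qquad\delta u_l;\qquad-3\,\delta u_1\qquad(2\le l\le n).
$$

These $2n$ linear forms are independent.

If $k-1\le n$, the derivative of the left side of (3.14) with respect to $u$ alone is onto $e^\perp$. If $k-1>n$, note that a variation $\mu\in e^\perp$ of $\lambda$ gives

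$$
\delta x=-\varepsilon\sum_{j<k}(\mu_j-\mu_k)\nabla(T_{u^0}\psi_j)(0).
$$

The differences $\mu_j-\mu_k$ are arbitrary, and the first $n$ gradients in the sum form a basis. Hence $(u,\lambda)\mapsto(u,x)$ is a submersion, and the derivative with respect to $(u,\lambda)$ is again onto $e^\perp$.

By the implicit function theorem, (3.14) has a solution $(\bar u,\bar\lambda)$ for every small $h$. If $\bar x$ is the corresponding minimizer, then $(\bar u,\bar\lambda,\bar x)\to(u^0,\lambda^0,0)$ as $h\to0$.

Put $\bar z=(\bar u,0,\bar\lambda,\bar x-\bar u)$. Then $\bar w=\bar b=0$ and $\bar s_1=\bar s_2=0$. So $\bar z$ is feasible for all four duals, with a common value $\bar\Phi$. We have $\bar H\succ0$ and $g(\bar u)>0>g(\bar x)$. Each of $(\mathrm N_2)$–$(\mathrm N_4)$ says that $0\notin\Gamma$, which holds because $\partial_1F_j(\bar u)>0$ for all $j$.

By (3.14), $\bar\Phi-T_{\bar u}F(\bar x)$ is a multiple of $e$. By the proof of Lemma 2.5, it is orthogonal to $\bar\lambda$. Thus $\bar\Phi=T_{\bar u}F(\bar x)$.

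Let $z$ be feasible for $(\mathrm D_i)$, with $H\succeq0$ and $\Phi_i(z)\geqq\bar\Phi$. As $g$ is affine, Lemma 2.5 gives

$$
0\le\lambda^T(\Phi_i(z)-\bar\Phi)\le\lambda^T\big(T_uF(\bar x)-T_{\bar u}F(\bar x)\big). \tag{3.15}
$$

If $k\le2n$, the components of $F$ are strictly convex quadratics. Then $H\succ0$ at every feasible point, and the right side of (3.15) is zero. So $\bar z$ is efficient.

If $k=2n+1$, let $z$ be near $\bar z$, so that $H\succ0$ and $\lambda_j\ge1/(2k)$ for all $j$. The right side of (3.15) is

$$
\varepsilon(\lambda_{k-1}-\lambda_k)\big((\bar x_1-\bar u_1)^3-(\bar x_1-u_1)^3\big)\le C|\lambda-\lambda^0|\,|u-\bar u|.
$$

Since $\pi\nabla f(u^0)$ is injective, we obtain

$$
c|u-\bar u|\le|\pi(F(u)-F(\bar u))|\le|\Phi_i(z)-\bar\Phi|\le2kC|\lambda-\lambda^0|\,|u-\bar u|,
$$

where $c,C>0$ do not depend on small $h$. For $h$ small and $z$ close to $\bar z$, we have $2kC|\lambda-\lambda^0|<c$. This forces $u=\bar u$ and $\Phi_i(z)=\bar\Phi$. So $\bar z$ is locally efficient. $\square$

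**Remark 3.11.** In these examples, $\bar p^T\bar a+\frac12\bar p^T\bar A\bar p=-\frac12\bar p^T\bar A\bar p\ne0$, so assumptions (i) and (ii) of Theorem 3.11 in [11] hold. That theorem therefore does not carry over from the free model to the normalized one. Corollary 3.3(a) is a valid replacement.

For quadratic data, a primal point can still be recovered when $\bar p\ne0$, whatever the value of $k$. For $k=i=1$, the next result is the first order theorem of Hanson–Huard type in the variable $u+p$.

**Theorem 3.12** (Converse duality for quadratic data). *Let $f$ and $g$ have degree at most two, and let $\bar z$ be a local solution of $(\mathrm D_i)$ with $\bar H$ nonsingular. Put $r_2=\bar a+\bar A\bar p$, $r_3=\bar b+\bar B\bar p$ and $r_4=\bar w$. If $i\ge2$, assume that $r_i\notin\nabla f(\bar u)^T(e^\perp)$. Then $\bar x=\bar u+\bar p$ belongs to $S$, and $f(\bar x)=\Phi_i(\bar z)$. If $\bar H\succ0$, then $\bar x$ is efficient for (MOP).*

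*Proof.* Equations (3.1) and (3.2) give

$$
\nabla f(\bar u)^T(\alpha-\sigma\bar\lambda)+(\sigma-\tau_2)r_2+(\tau_1-\tau_2)r_3=0.
$$

For $i\ge2$, the last two terms add up to $\pm(\sigma-\gamma)r_i$. Since $\alpha-\sigma\bar\lambda\in e^\perp$, we get $\gamma=\sigma$. In all cases, therefore, $\tau_1=\tau_2=\sigma$. Then (3.2) gives $\xi=\sigma\bar p$, and $\sigma>0$ because the multipliers are not all zero. In particular, the scalar constraint, if present, is active, so $\Phi_i(\bar z)=\Phi_1(\bar z)$.

Conditions (3.3)–(3.5) become

$$
f(\bar x)-f(\bar u)\in\mathbb Re,\qquad g(\bar x)\in C_2^*\cap\bar y^\perp,\qquad\bar x\in C_1\cap\bar w^\perp.
$$

By the proof of Lemma 2.5, the function $\ell(x)=\bar\lambda^Tf(x)+\bar y^Tg(x)-\bar w^Tx$ is stationary at $\bar x$, and $\bar\lambda^T\Phi_1(\bar z)=\ell(\bar x)=\bar\lambda^Tf(\bar x)$. Since $\Phi_1(\bar z)-f(\bar x)\in\mathbb Re$, the two values coincide. If $\bar H\succ0$, then $\bar\lambda^Tf(x)\ge\ell(x)\ge\ell(\bar x)=\bar\lambda^Tf(\bar x)$ for all $x\in S$, which proves efficiency. $\square$

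## 4 Conclusion

We have obtained the following results for the four second order duals of [11].

(i) If the objective map is nondegenerate, converse duality needs no assumption on the Hessian of the Lagrangian, and $\bar p=0$ follows automatically. Only the conditions $(\mathrm N_2)$–$(\mathrm N_4)$ remain, and they cannot be omitted.

(ii) For objectives with locally Lipschitz Hessians and $k\ge2n+2$, nondegeneracy holds everywhere after almost every quadratic perturbation. For no smaller $k$ does generic converse duality hold at all local solutions satisfying $(\mathrm N_i)$.

(iii) For arbitrary $k$, the converse theorems of [11] hold under the weaker hypotheses of Corollary 3.3. For quadratic data, the primal point is $\bar u+\bar p$ under the hypotheses of Theorem 3.12.

When $k=2n+1$, we have shown only that the dual solution in Theorem 3.10 is locally efficient. If one considers only globally efficient dual solutions, the threshold is therefore $2n+1$ or $2n+2$, and we do not know which.
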